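# A Short Convergence Proof for the Metric Preference Observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kingston, von Hinezmeyer, and Egerstedt proposed an observer that estimates a judge's ideal alternative from a stream of pairwise comparisons. We give a short proof of its convergence, based on writing each update as an average of the estimate and its mirror image. The setting is a finite-dimensional space, with noiseless i.i.d. comparisons whose density is positive near the ideal, and deterministic gains in $[0,2]$. If the gains have infinite sum, the observer converges almost surely. If they have finite sum, it almost surely fails to converge to the ideal unless it starts there. This corrects the original statement, which allows arbitrary gains in $(0,2)$, and proves it for every gain sequence for which it is true.

**Keywords:** Preference Learning, Asymptotic Observers, Random Projections

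## 1 Introduction to the Preference Observer

Suppose a judge has an ideal alternative in mind and, shown two candidates, always picks the one nearer to it. Each answer places the ideal on one side of the hyperplane that bisects the pair. Can the ideal be found without remembering the answers?

The observer of [8, 9] keeps a single estimate and moves it toward, or past, the bisector whenever an answer contradicts it. The main convergence result of [9], Theorem 4, asserts that for random comparisons the estimate tends to the ideal in probability, for any sequence of gains in $(0,2)$.

This assertion needs one correction: the gains must have infinite sum, since otherwise the observer stalls. The proof in [9] shows that a positive error is eventually reduced, but this does not exclude a positive limit. We prove the corrected theorem, with almost sure convergence, and show that the correction is exactly what is needed.

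## 2 Random Relaxation Methods

The observer is a randomized form of the *relaxation method* of Agmon [1] and Motzkin and Schoenberg [10]. Versions for infinitely many constraints were studied by Polyak [12] and Nedić [11]. Two general approaches to convergence are relevant here.

In the *supermartingale* approach (e.g., [4, 5]), one bounds the conditional expectation of the squared error, applies the Robbins–Siegmund theorem [13], and identifies the cluster points of the iterates. The usual inequality weights a step of gain $\alpha$ by $\alpha(2-\alpha)$, so it does not give convergence for gains such as $\alpha_k=2-2^{-k}$. In the *Markov chain* approach, one determines the invariant measures of the iteration. Hermer, Luke, and Sturm [6, Theorem 3.6] obtain in this way a result that covers a constant gain in $(0,2)$, once the ideal is shown to be the only point that is almost surely left fixed.

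The closest argument to ours comes from the theory of rearrangements. In their work on *random polarizations*, Burchard and Fortier [3, Section 4] measure how much a reflection reduces the distance to the origin. They telescope an expected drop, and they also combine its positivity with compactness. We borrow these ideas, together with the classical observation that a relaxed step lies between a point and its mirror image [1, 10].

Our contribution is to combine them for the observer. The triangle inequality then gives a decrease in the *unsquared* error that is linear in the gain, and one estimate handles every admissible gain sequence. The proof needs no martingale theorem, invariant measure, or extraction of subsequences. A single explicit comparison replaces the two-ball construction of [9].

Section 3 fixes the setting, and Section 4 contains the whole convergence proof. Section 5, on which that proof does not depend, shows that the restrictions on the gains and on the dimension cannot be dropped.

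## 3 Problem Formulation

Let $X$ be a real inner product space, and let $\bar x\in X$ be the ideal. Except in Section 5.2, $X$ is finite-dimensional. This is implicit in [9, Section 6], where the update is a matrix recursion and the data have a density. The possible comparisons form the open set

$$\Omega \triangleq \{(x^1,x^2)\in X\times X : \|x^1-\bar x\|<\|x^2-\bar x\|\}.$$

For $s=(x^1,x^2)\in\Omega$, put $d\triangleq x^2-x^1$ and $b\triangleq\frac12\langle d,x^1+x^2\rangle$. Given comparisons $s_0,s_1,\dots$, deterministic gains $\alpha_k\in[0,2]$, and a fixed initial estimate $\tilde x_0$, the observer [9, (49–50)] is

$$\tilde x_{k+1}=\tilde x_k-\alpha_k\,\frac{(\langle d_k,\tilde x_k\rangle-b_k)^+}{\|d_k\|^2}\,d_k , \tag{1}$$

where $a^+=\max(a,0)$. The $s_k$ are i.i.d. with a law $\mu$ on $\Omega$, and we assume the following for some open ball $B_r$ of radius $r>0$ about $\bar x$:

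**(A)** Every nonempty open subset of $\Omega\cap(B_r\times B_r)$ has positive probability.

This holds in particular when $\mu$ has a density that is positive on $\Omega\cap(B_r\times B_r)$, which is the hypothesis of [9].

Since (1) commutes with translations, we take $\bar x=0$ in all proofs. The error is then $e_k\triangleq\|\tilde x_k\|$, and a pair belongs to $\Omega$ exactly when

$$b=\tfrac12\left(\|x^2\|^2-\|x^1\|^2\right)>0 .$$

## 4 Convergence of the Observer

The reflection in the bisector of a comparison $s$ is the isometry

$$R_sy\triangleq y-2\,\frac{\langle d,y\rangle-b}{\|d\|^2}\,d .$$

The following lemma says that a comparison contradicts an estimate exactly when the mirror image is a better estimate.

**Lemma 1.** *For $s\in\Omega$ and $y\in X$, we have $\langle d,y\rangle>b$ if and only if $\|R_sy-\bar x\|<\|y-\bar x\|$.*

*Proof.* With $\bar x=0$, expanding the square gives $\|R_sy\|^2=\|y\|^2-4b(\langle d,y\rangle-b)/\|d\|^2$, and $b>0$. ∎

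**Theorem 1.** *Let $X$ be finite-dimensional, and let the comparisons be i.i.d. and satisfy (A). If $\alpha_k\in[0,2]$ and $\sum_k\alpha_k=\infty$, then from every $\tilde x_0$ the observer (1) converges to $\bar x$ almost surely, and in probability.*

*Proof.* Define the benefit of reflecting, and its mean, by

$$g(y,s)\triangleq(\|y\|-\|R_sy\|)^+,\qquad \varphi(y)\triangleq\int_\Omega g(y,s)\,d\mu(s).$$

**1.** *Each step satisfies*

$$e_{k+1}\le e_k-\tfrac{\alpha_k}{2}\,g(\tilde x_k,s_k). \tag{2}$$

If $\langle d_k,\tilde x_k\rangle>b_k$, then $\tilde x_{k+1}=(1-\frac{\alpha_k}2)\tilde x_k+\frac{\alpha_k}2R_{s_k}\tilde x_k$, and (2) follows from the triangle inequality and Lemma 1. Otherwise both sides equal $e_k$. In particular, $e_k$ is nonincreasing.

**2.** *The function $\varphi$ is continuous, and positive away from $0$.* We have $0\le g(y,s)\le\|y\|$. Since $R_s$ is an isometry, $g(\cdot,s)$ is 2-Lipschitz, and hence so is $\varphi$. Given $y\ne0$, choose $t\in(0,1)$ with $t\|y\|<r$. The comparison $s=(0,ty)$ has $R_sy=(t-1)y$, so $g(y,s)=t\|y\|>0$. By continuity, $g(y,\cdot)$ is positive on a neighborhood of $s$, and (A) gives $\varphi(y)>0$.

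**3.** *The error tends to zero.* Since $e_k\le e_0$, it suffices to consider thresholds $0<\epsilon\le e_0$. Let $m>0$ be the minimum of $\varphi$ on the compact shell $\{\epsilon\le\|y\|\le e_0\}$. If $e_N\ge\epsilon$, then $\tilde x_0,\dots,\tilde x_N$ all lie in this shell. As $s_k$ is independent of $\tilde x_k$, taking expectations in (2) and summing gives

$$e_0\;\ge\;\sum_{k<N}\frac{\alpha_k}{2}\,\mathbb E\,\varphi(\tilde x_k)\;\ge\;\frac m2\,\Pr(e_N\ge\epsilon)\sum_{k<N}\alpha_k .$$

Hence $\Pr(e_N\ge\epsilon)\to0$. Because $e_N$ is nonincreasing, it also tends to $0$ almost surely. ∎

## 5 Limits of the Theorem

### 5.1 Summable Gains

Since $b>0$, we have $(\langle d,y\rangle-b)^+\le\|d\|\,\|y\|$. Step $k$ of (1) therefore has length at most $\alpha_ke_k$, and

$$e_{k+1}\ge(1-\alpha_k)\,e_k . \tag{3}$$

For example, the gains $\alpha_k=2^{-k-2}$ are allowed in [9], but they give $e_k\ge(1-\sum_j\alpha_j)e_0=e_0/2$ for all $k$, whatever the data. Every summable gain sequence fails in a similar way.

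**Proposition 1.** *Let $X$ be finite-dimensional, and let the comparisons be i.i.d. with a density. If $\alpha_k\in[0,2]$, $\sum_k\alpha_k<\infty$, and $\tilde x_0\ne\bar x$, then $\lim_k\|\tilde x_k-\bar x\|>0$ almost surely.*

*Proof.* Choose $K$ such that $\alpha_k\le\frac12$ for $k\ge K$. Then $\prod_{k\ge K}(1-\alpha_k)>0$, so by (3) it is enough to show that $e_K>0$ almost surely.

A step with gain $\alpha$ sends a given $y\ne0$ to $0$ only if $\alpha(\langle d,y\rangle-b)d=\|d\|^2y$. This is a polynomial equation in $(x^1,x^2)$, and it fails at $(0,2y)$, so its solutions form a Lebesgue null set. By independence and induction, every $\tilde x_k$ is almost surely nonzero. ∎

Thus, under the density hypothesis of [9] and for $\tilde x_0\neq\bar x$, the observer converges to $\bar x$ in probability if and only if $\sum_k\alpha_k=\infty$.

### 5.2 Infinite-Dimensional Alternatives

In infinite dimensions there is no Lebesgue density, but (A) still makes sense. It is no longer sufficient. The example below adapts the Gaussian curve construction of Bauschke and Tung [2]; for the failure of norm convergence of deterministic projections, see Hundal [7].

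**Proposition 2.** *Let $X=L^2(\mathbb R)$, $\bar x=0$, and $\alpha_k\equiv1$. There are an initial estimate and a law $\mu$, positive on every nonempty open subset of $\Omega$, for which $\inf_k e_k>0$ with positive probability.*

*Proof.* Let $\gamma(t)$ be the function $\xi\mapsto\pi^{-1/4}e^{-(\xi-2t)^2/2}$. Then $\langle\gamma(t),\gamma(t')\rangle=e^{-(t-t')^2}$, and $\gamma(t)\to0$ weakly as $t\to\infty$. For $j\ge0$, put

$$\delta_j=\frac1{j+1},\qquad t_j=\sum_{i<j}\delta_i,\qquad \rho_j=\exp\Big(-2\sum_{i<j}\delta_i^2\Big),\qquad y_j=\rho_j\gamma(t_j).$$

Thus $y_j\to0$ weakly, while $\|y_j\|\ge e^{-\pi^2/3}$. For $i>j$ and $\tau=t_i-t_{j+1}\ge0$,

$$\langle y_j-y_{j+1},y_i\rangle=\rho_i\rho_{j+1}e^{-\tau^2}\big(e^{\delta_j^2-2\tau\delta_j}-1\big).$$

This quantity is positive at $i=j+1$, and is no larger for $i>j+1$. The pair $c_j=(2y_{j+1}-y_j,\;y_j)$ has $d=2(y_j-y_{j+1})$ and $b=\langle d,y_{j+1}\rangle$. It therefore belongs to $\Omega$, and under (1) it moves $y_j$ to $y_{j+1}$ and fixes every $y_i$ with $i>j$.

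Take a countable dense subset of $\Omega$. Each of its members $s$ has $b>0$, so by weak convergence it fixes $y_i$ for all $i$ beyond some $i(s)$. Insert these members into the list $c_0,c_1,\dots$, at most one in each gap, placing $s$ somewhere after $c_{i(s)}$. Call the resulting list $\sigma_0,\sigma_1,\dots$, and let $\mu$ be the law of $\sigma_I$, where $\Pr(I\ge l)=2^{-l^2}$ for $l\geq 0$. This law is positive on every nonempty open subset of $\Omega$.

In i.i.d. draws of $I$, the indices make their first appearances in the order $0,1,2,\dots$ with probability

$$\prod_{l\ge0}\Pr(I=l\mid I\ge l)=\prod_{l\ge0}\big(1-2^{-2l-1}\big)>0 .$$

On this event, the observer started at $y_0$ moves from $y_j$ to $y_{j+1}$ at the first appearance of $c_j$, and stays put at all other times. Hence $e_k\ge e^{-\pi^2/3}$ for every $k$. ∎

## 6 Concluding Remarks

In finite dimensions, the convergence of the observer rests on three facts. A step of gain $\alpha$ collects at least the fraction $\alpha/2$ of the benefit of a reflection. The mean benefit is bounded below on each compact shell about the ideal. The total benefit collected cannot exceed the initial error.

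The argument relies on every answer being consistent with the ideal, since this is what makes the error monotone. Noisy judges are not covered.
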